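# LOW FREQUENCIES IN PREDICTION ERRORS: A DIRECT PROOF OF STEIN'S BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein (1999) bounded the share of the variance of an optimal linear prediction error that is due to low frequencies. His principal result concerns prediction within $[0,1]$ for a stationary process whose spectral density is comparable to $(1+\omega^2)^{-n}$ and whose covariance function is sufficiently smooth on $[0,1]$. The process and its first $n-1$ derivatives are observed at finitely many points, including both endpoints. This work gives a short, self-contained proof of that result, with the same hypotheses and the same explicit dependence on the spectrum. The method is to reconstruct the error from its covariance with the process, and one argument covers every $n$. It also shows that derivatives need only be observed at the endpoints. A brief proof of Stein's companion result for an infinite lattice is included.

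*Key words and phrases.* Fixed-domain asymptotics, kriging, Poincaré inequality, spectral density.

## 1. Introduction

Stein (1999) made precise the idea that little of the error in interpolating a densely observed process comes from low frequencies. He proved one bound for an infinite lattice (his Theorem 1) and a much harder one for a finite interval (his Theorem 3). From these he obtained rates of convergence for predictors computed under an incorrect spectral density. The main purpose of this work is to give a simpler proof of the second bound.

Let $Z$ be a real, mean 0, weakly stationary random field on $\mathbb R^d$ with spectral measure $F$. Write $\mathscr V(F)$ for the real Hilbert space of those $\varphi\in L^2(F)$ satisfying $\varphi(-\omega)=\overline{\varphi(\omega)}$, with inner product $\langle\varphi,\psi\rangle_F=\int\varphi\bar\psi\,dF$ and norm $\|\cdot\|_F$. Matching $Z(x)$ with $\exp(i\omega^Tx)$ identifies the closed linear span of the field with $\mathscr V(F)$. If a random variable corresponds to $\varphi$, the share of its variance due to a set $B$ of frequencies is $\int_B|\varphi|^2dF/\|\varphi\|_F^2$.

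An example shows the idea of the proof. Take the covariance function $e^{-|t|}$ on $\mathbb R$, whose spectral density is $1/\{\pi(1+\omega^2)\}$. Observe $Z$ at points of $[0,1]$ that include 0 and 1 and have largest gap $S$. Let $X\ne0$ be an optimal prediction error within $[0,1]$, let $\varphi$ correspond to $X$, and put $m(t)=E\{XZ(t)\}$. Then $m$ vanishes at the observation points, so $\int_0^1m^2\le S^2\int_0^1(m')^2$. For this covariance function $m$ also vanishes outside $[0,1]$. Fourier inversion gives $\varphi=\frac12(1+\omega^2)\hat m$, where $\hat m(\omega)=\int m(t)e^{i\omega t}dt$. Hence

$$
\frac{\int_{-r}^r|\varphi|^2\,dF}{\|\varphi\|_F^2}
=\frac{\int_{-r}^r(1+\omega^2)|\hat m|^2\,d\omega}{\int_{-\infty}^\infty(1+\omega^2)|\hat m|^2\,d\omega}
\le(1+r^2)S^2 .
$$

In general $m$ does not vanish outside $[0,1]$, but an approximate inversion formula survives. Under Stein's assumptions, which are stated in Section 3, I show that

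$$
\varphi(\omega)=\text{constant}\times\omega^{2n}\hat u(\omega)+\chi(\omega), \tag{1.1}
$$

where the $L^2$ norm of $u$ and the norm $\|\chi\|_F$ are both $O(S^n)\|\varphi\|_F$. The two terms of (1.1) produce the two terms of his bound.

Stein's proof, the only earlier one I know, proceeds by duality. He projects the low frequency part of $\varphi$ onto the span of the process on $[0,1]$ and represents the projection by a theorem of Ibragimov and Rozanov (1978). He then shows that the unknown function in this representation has $n$ derivatives, treating $n=1,2,3$ separately and indicating how to continue. Finally he estimates those derivatives through interpolation inequalities and applies an approximation theorem from Stein (1990). The proof here needs neither the representation theorem, nor the regularity analysis, nor the approximation theorem. It obtains (1.1) from integration by parts, a smoothing estimate and a geometric series. I do keep Stein's observation that differentiating the $|t|$ singularity twice leaves a multiple of the identity plus an integral operator.

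The individual tools are classical. Lemma 1(a) below is the usual identification of a reproducing kernel Hilbert space with a Sobolev space [Wendland (2005), Corollary 10.48]. Applying Poincaré's inequality between nodes is standard in spline theory; see, for example, Proposition 1 of Karvonen, Santin and Wenzel (2026). Splitting an integral operator into a small part and a manageable part goes back to Schmidt (1907), and Lemma 3 is an estimate of the kind used to interpolate Sobolev spaces [Triebel (1978)]. All three lemmas are proved here.

Duality arguments akin to Stein's also underlie the superconvergence of kernel interpolation [Schaback (2018), Karvonen, Santin and Wenzel (2025)]. In geostatistics, where optimal linear prediction with a known mean is called simple kriging, Bevilacqua and Araya (2026) use the qualitative fact that the normalized spectrum of the error leaves bounded sets under dense sampling.

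Section 2 treats the lattice and is independent of the rest. Section 3 states the result for an interval, and Section 4 proves it.

## 2. Infinite lattice

Suppose $Z(\delta J)$ is observed for every $J\in\mathbb Z^d$. The observations span the subspace $\mathscr V_\delta(F)$ of functions in $\mathscr V(F)$ with period $2\pi/\delta$ in each coordinate. Fix a symmetric Borel set $B\subset(-\pi/\delta,\pi/\delta]^d$. For Borel sets $D\subset B$, put $\tilde F(D)=\sum_{J\in\mathbb Z^d}F(D+2\pi J/\delta)$. Define

$$
M_\delta(F,B)=\sup_D\frac{\tilde F(D)-F(D)}{\tilde F(D)},
$$

where $D$ runs over the symmetric Borel subsets of $B$. In this section $0/0$ is read as 0.

**THEOREM 1** [Stein (1999), Theorem 1]. *We have*

$$
\sup_{\varphi\perp\mathscr V_\delta(F)}\frac{\int_B|\varphi|^2\,dF}{\|\varphi\|_F^2}\le M_\delta(F,B),
$$

*with equality if $\tilde F$ is absolutely continuous with respect to $F$ on $B$.*

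**PROOF.** Let $\Pi$ be the projection onto the orthogonal complement of $\mathscr V_\delta(F)$, and let $L$ be multiplication by $1_B$. Both are orthogonal projections, so the supremum equals $\|L\Pi\|^2=\|L\Pi L\|$.

Let $\lambda$ be an even version of $dF/d\tilde F$ on $B$, with $0\le\lambda\le1$. If $U\in\mathscr V(F)$ vanishes off $B$, its projection onto $\mathscr V_\delta(F)$ is the periodic extension of $\lambda U$. Indeed, that extension has squared norm $\int_B\lambda|U|^2dF<\infty$, and $\int_B\lambda U\bar V\,d\tilde F=\int_BU\bar V\,dF$ for every $V\in\mathscr V_\delta(F)$.

Thus $L\Pi L$ is multiplication by $(1-\lambda)1_B$, whose norm is the essential supremum of $1-\lambda$ on $B$ with respect to $F$. By its definition, $M_\delta(F,B)$ is the essential supremum of the same function with respect to $\tilde F$. Both assertions follow, since $F\le\tilde F$ on $B$. □

## 3. Observations on a finite interval

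Now let $d=1$ and $R=[0,1]$. Let $\mathscr V_R(F)$ be the closed real span of the functions $e^{i\omega t}$, $t\in R$. Assume that $F$ has a density $f$ satisfying

$$
C_0\le(1+\omega^2)^nf(\omega)\le C_1\qquad\text{for all }\omega, \tag{3.1}
$$

where $n$ is a positive integer and $0<C_0\le C_1<\infty$. For $j<n$, the mean square derivative $Z^{(j)}(t)$ then exists and corresponds to $(i\omega)^je^{i\omega t}$.

Write $W^{j,2}(I)$ for the Sobolev space of real functions on $I$ whose derivatives of order at most $j$ are square integrable, and $\|\cdot\|$ for the norm of $L^2([0,1])$. With $n_0=\lfloor(n-1)/2\rfloor$, assume that the covariance function $K$ satisfies

$$
K^{(2n-2)}(t)=\sum_{j=0}^{n_0}q_j|t|^{2j+1}+g(t)\quad(|t|\le1),\qquad g\in W^{\max(3,n+1),2}([-1,1]). \tag{3.2}
$$

The function $g$ is necessarily even. Also $q_0\ne0$, since otherwise $K$ would have $2n$ continuous derivatives near 0. That would force $\int\omega^{2n}f(\omega)\,d\omega<\infty$, contrary to (3.1).

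To express Stein's constant, set $\theta_1=0$ if $n=1$ and $\theta_1=\max_{0\le j\le n_0}|q_j/q_0|$ if $n\ge2$. Put

$$
\theta_2=\frac1{|q_0|}\sum_{j=2}^{\max(3,n+1)}\|g^{(j)}\|,
\qquad
b_n(f)=\begin{cases}\theta_2^2,&n=1,\\[2pt]
\bigl(\theta_1+\theta_2+\theta_1^n+\theta_2^{n/(n-1)}\bigr)^2,&n\ge2.\end{cases}
$$

**THEOREM 2** [Stein (1999), Theorem 3]. *Assume* (3.1) *and* (3.2). *Let $Z,Z',\dots,Z^{(n-1)}$ be observed at $0=t_0<t_1<\dots<t_N=1$, and put $S=\max_l(t_l-t_{l-1})$. There is a constant $A_n$, depending on $n$ alone, such that every $\varphi\in\mathscr V_R(F)$ orthogonal to the observations satisfies*

$$
\int_{-r}^r|\varphi(\omega)|^2f(\omega)\,d\omega
\le A_nS^{2n}\left\{\frac{C_1^2}{q_0^2}\,r^{2n}+b_n(f)\frac{C_1}{C_0}\right\}\|\varphi\|_F^2
\qquad\text{for all }r>0. \tag{3.3}
$$

The interior observations enter the proof at only one step, and that step works without derivatives.

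**COROLLARY 1.** *Assume* (3.1) *and* (3.2). *The conclusion of Theorem 2 still holds, with a larger $A_n$, if $Z$ is observed at $t_0,\dots,t_N$ but $Z',\dots,Z^{(n-1)}$ are observed only at 0 and 1.*

## 4. Proof of Theorem 2

Write $x\ll y$ if $x\le cy$ for a constant $c$ depending only on $n$. Let $W=W^{n,2}([0,1])$, and for $h\in W$ put

$$
\|h\|_W=\sum_{j=0}^n\|h^{(j)}\|,\qquad
[h]=\sum_{j=0}^{n-1}\bigl\{|h^{(j)}(0)|+|h^{(j)}(1)|\bigr\}.
$$

The subspace $W_0=\{h\in W:[h]=0\}$ is the closure of $C_c^\infty(0,1)$ in $W$. Its elements are extended by 0, which places them in $W^{n,2}(\mathbb R)$. Fourier transforms are $\hat h(\omega)=\int h(t)e^{i\omega t}dt$.

We use Poincaré's inequality in the following form. If $h\in W^{p,2}(I)$ and each of $h,\dots,h^{(p-1)}$ has a zero in the compact interval $I$, then

$$
\|h\|_{L^2(I)}\le|I|^p\,\|h^{(p)}\|_{L^2(I)}. \tag{4.1}
$$

This follows from $p$ applications of the Cauchy–Schwarz inequality. In particular, $\|h\|_W\ll\|h^{(n)}\|$ on $W_0$.

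For $\psi\in\mathscr V_R(F)$, denote its covariance with the process by

$$
m_\psi(t)=\langle\psi,e^{i\omega t}\rangle_F=\int\psi(\omega)f(\omega)e^{-i\omega t}\,d\omega,\qquad0\le t\le1 .
$$

By (3.2), the function $K^{(2n-2)}(t)-q_0|t|$ has the continuous second derivative $2q_0(k_1+k_2)$ on $[-1,1]$, where

$$
k_1(t)=\sum_{j=1}^{n_0}j(2j+1)\frac{q_j}{q_0}|t|^{2j-1},\qquad k_2(t)=\frac{g''(t)}{2q_0}.
$$

For $\nu=1,2$ and $0\le t\le1$, define $T_\nu u(t)=\int_0^1k_\nu(t-s)u(s)\,ds$, and let $T=T_1+T_2$.

**LEMMA 1.** (a) *If $\psi\in\mathscr V_R(F)$, then $m_\psi\in W$ and*

$$
C_0^{1/2}\|\psi\|_F\ll\|m_\psi\|_W\ll C_1^{1/2}\|\psi\|_F .
$$

(b) *If $u\in W_0$, then $\psi=(i\omega)^{2n}\hat u/(2q_0)$ belongs to $\mathscr V_R(F)$, and $m_\psi=u+Tu$.*

**PROOF.** (a) By (3.1), $\int(1+\omega^2)^n|\psi f|^2d\omega\le C_1\|\psi\|_F^2$. Parseval's relation gives $m_\psi\in W$ and the upper bound.

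For the lower bound, continue $m_\psi$ past each endpoint by its Taylor polynomial of degree $n-1$, and multiply by a fixed smooth cutoff equal to 1 on $[0,1]$. The resulting function $h$ has norm $\ll\|m_\psi\|_W$ in $W^{n,2}(\mathbb R)$. Then $\tau=\hat h/(2\pi f)$ satisfies

$$
\|\tau\|_F^2\ll C_0^{-1}\int(1+\omega^2)^n|\hat h|^2\,d\omega\ll C_0^{-1}\|m_\psi\|_W^2 .
$$

Fourier inversion gives $\langle\tau,e^{i\omega t}\rangle_F=m_\psi(t)$ for $t\in R$. Thus $\psi$ is the projection of $\tau$ onto $\mathscr V_R(F)$, and $\|\psi\|_F\le\|\tau\|_F$.

(b) First take $u\in C_c^\infty(0,1)$. Then $2q_0\psi=\int_0^1u^{(2n)}(s)e^{i\omega s}ds$ lies in $\mathscr V_R(F)$. Integrating by parts and using $\int|t-s|u''(s)\,ds=2u(t)$,

$$
2q_0m_\psi(t)=\int_0^1K(t-s)u^{(2n)}(s)\,ds
=\int_0^1K^{(2n-2)}(t-s)u''(s)\,ds=2q_0\{u(t)+Tu(t)\}.
$$

The general case follows by density, since (3.1) gives $|q_0|\,\|\psi\|_F\ll C_1^{1/2}\|u^{(n)}\|$. □

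To reconstruct $\varphi$, we would therefore like to solve $u+Tu=m_\varphi$ with $u\in W_0$. By part (a), an approximate solution will do if its residual is small in $W$. The next lemma, proved below, supplies one.

**LEMMA 2.** *Every $w\in W_0$ can be written as $w=u+Tu+v$ with $u\in W_0$, $v\in W$ and*

$$
\|u\|\le2\|w\|,\qquad\|v\|_W\ll b_n(f)^{1/2}\|w\| .
$$

**PROOF OF THEOREM 2.** Put $w=m_\varphi$. For $j<n$ and every $l$,

$$
w^{(j)}(t_l)=\langle\varphi,(i\omega)^je^{i\omega t_l}\rangle_F=0 .
$$

Hence $w\in W_0$. Applying (4.1) on each $[t_{l-1},t_l]$ and then Lemma 1(a),

$$
\|w\|\le S^n\|w^{(n)}\|\ll C_1^{1/2}S^n\|\varphi\|_F. \tag{4.2}
$$

Take $u$ and $v$ from Lemma 2, and define $\chi$ by

$$
\varphi=\frac{(i\omega)^{2n}\hat u}{2q_0}+\chi .
$$

By Lemma 1(b), $\chi\in\mathscr V_R(F)$ and $m_\chi=v$. By Lemma 1(a), $\|\chi\|_F^2\ll\|v\|_W^2/C_0$. Since $\omega^{4n}f(\omega)\le C_1r^{2n}$ for $|\omega|\le r$,

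$$
\int_{-r}^r|\varphi|^2f\,d\omega
\ll\frac{C_1r^{2n}}{q_0^2}\|u\|^2+\frac{\|v\|_W^2}{C_0}
\ll\left\{\frac{C_1r^{2n}}{q_0^2}+\frac{b_n(f)}{C_0}\right\}\|w\|^2 .
$$

Substituting (4.2) gives (3.3). □

It remains to prove Lemma 2. The series $w-Tw+T^2w-\cdots$ need not converge, and its terms need not lie in $W_0$. Both defects are cured by moving a smooth part of each term into the residual $v$. The following estimate provides that smooth part.

**LEMMA 3.** *Let $h\in W$, $p\in\{1,\dots,n\}$ and $0<\varepsilon\le1$. There is a $v\in W$ such that $h-v\in W_0$ and*

$$
\|h-v\|+\varepsilon^n\|v\|_W\ll\varepsilon^p\bigl(\|h^{(p)}\|+[h]\bigr).
$$

**PROOF.** The polynomial $P$ of degree less than $2n$ with $[h-P]=0$ satisfies $\|P\|_W\ll[h]$. Subtracting $P$ from $h$ and adding it to $v$ reduces the problem to $h\in W_0$, because $\varepsilon^n\le\varepsilon^p$.

Fix a smooth probability density $\sigma$ with compact support in $(-1/n,1/n)$, and define $\rho$ by $\hat\rho=1-(1-\hat\sigma)^n$. Then $\rho$ is real, $\rho\in C_c^\infty(-1,1)$ and

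$$
|1-\hat\rho(\xi)|+|\xi|^n|\hat\rho(\xi)|\ll\min(1,|\xi|^p).
$$

Let $\eta$ equal $h$ on $[0,\varepsilon]\cup[1-\varepsilon,1]$ and 0 elsewhere. By (4.1), $\|\eta\|\le2\varepsilon^p\|h^{(p)}\|$. Let $v$ be the convolution of $h-\eta$ with $\varepsilon^{-1}\rho(\cdot/\varepsilon)$. Then $v\in C_c^\infty(0,1)$ and $\hat v=\hat\rho(\varepsilon\omega)(\hat h-\hat\eta)$, so

$$
|\hat h-\hat v|+|\varepsilon\omega|^n|\hat v|\ll|\varepsilon\omega|^p|\hat h|+|\hat\eta| .
$$

Parseval's relation finishes the proof. □

**PROOF OF LEMMA 2.** Put $p_1=1$ and $p_2=\max(1,n-1)$. From its definition, $k_\nu$ has norm $\ll\theta_\nu$ in each of the spaces $W^{p_\nu,2}([-1,1])$, $W^{n-1,2}([-1,0])$ and $W^{n-1,2}([0,1])$.

For $w\in W_0$ and $j\le n$, differentiating the convolution gives

$$
(T_\nu w)^{(j)}(t)=\int_0^1k_\nu(t-s)w^{(j)}(s)\,ds .
$$

In particular, $T:W_0\to W$ is bounded. Integration by parts, which produces no boundary terms, moves up to $p_\nu$ derivatives from $w$ onto $k_\nu$. When $t$ is 0 or 1 it moves up to $n-1$ derivatives, because $t-s$ then does not change sign. The Cauchy–Schwarz inequality therefore yields

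$$
\|(T_\nu w)^{(p_\nu)}\|+[T_\nu w]\ll\theta_\nu\|w\|,
\qquad
\|(T_\nu w)^{(n)}\|\ll\theta_\nu\|w^{(n-1)}\|. \tag{4.3}
$$

Apply Lemma 3 to $-T_\nu w$ with $p=p_\nu$, and add the results for $\nu=1,2$. This gives $-Tw=w^*+v^*$ with $w^*\in W_0$, $v^*\in W$ and

$$
\|w^*\|+\varepsilon^n\|v^*\|_W\le c\,(\theta_1\varepsilon^{p_1}+\theta_2\varepsilon^{p_2})\|w\|,
$$

where $c$ depends only on $n$. Choose the largest $\varepsilon\in(0,1]$ for which $4c\theta_\nu\varepsilon^{p_\nu}\le1$ for both values of $\nu$. If $\varepsilon=1$, then $\|v^*\|_W\le c(\theta_1+\theta_2)\|w\|$. Otherwise $\|v^*\|_W\le\varepsilon^{-n}\|w\|$, and $\varepsilon^{-n}=(4c\theta_\nu)^{n/p_\nu}$ for some $\nu$. In either case,

$$
\|w^*\|\le\tfrac12\|w\|,\qquad\|v^*\|_W\ll b_n(f)^{1/2}\|w\|. \tag{4.4}
$$

Starting from $w_0=w$, repeat this splitting to obtain

$$
-Tw_l=w_{l+1}+v_l,\qquad l=0,1,\dots. \tag{4.5}
$$

By (4.4), the series $u=\sum_lw_l$ converges in $L^2$, the series $v=\sum_lv_l$ converges in $W$, and the sums obey the bounds in the lemma.

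To see that the first series also converges in $W_0$, use (4.4), (4.1) and the second part of (4.3). For constants $C$ and $C'$ independent of $l$,

$$
\|w_{l+1}^{(n)}\|\le\|(Tw_l)^{(n)}\|+\|v_l\|_W\le C\|w_l^{(n-1)}\|\le\tfrac12\|w_l^{(n)}\|+C'\|w_l\| .
$$

The last step follows from Parseval's relation and $C|\omega|^{n-1}\le\frac12|\omega|^n+C'$. Since $\|w_l\|\le2^{-l}\|w\|$, we get $\|w_l^{(n)}\|=O(l2^{-l})$, which is summable. The constants here may depend on $f$, but they serve only to establish convergence. Summing (4.5) now gives $-Tu=u-w+v$. □

**PROOF OF COROLLARY 1.** The endpoint observations still ensure that $w=m_\varphi\in W_0$, so only (4.2) needs attention. Extended by 0, the function $w$ has $n-1$ continuous derivatives on $\mathbb R$ and a zero in every interval $[x,x+S)$. A closed interval of length $nS$ thus contains $n$ distinct zeros of $w$. By Rolle's theorem, it contains a zero of each of $w,\dots,w^{(n-1)}$. Tiling $\mathbb R$ with such intervals and applying (4.1) gives $\|w\|\le(nS)^n\|w^{(n)}\|$. The rest of the proof of Theorem 2 is unchanged. □
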